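# Short Proofs of the Loss and Mistake Bounds for Passive-Aggressive Multilabel Classification

Claude

*Autonomous unpublished manuscript*

CONTENTS

I. Formulation of the three updates
II. Derivation of two inequalities
III. Detailed proof of the four theorems
IV. Comparison with earlier proofs

## I. FORMULATION OF THE THREE UPDATES

Zhai and Wang [1] prove four guarantees for the algorithms PAML, PAML-I and PAML-II. Their longest proof is that of the mistake bound for PAML-I (Theorem 3), which we take as the main theorem. They solve each update in closed form and then check each bound region by region. We prove all four theorems, under the same hypotheses, without solving any update. The bounds in Theorems 1, 3 and 4 are unchanged. In Theorem 2, which assumes unit-norm instances, the constant $8/3$ improves to $4/\sqrt3$.

Fix any examples $(\boldsymbol x_1,Y_1),\dots,(\boldsymbol x_T,Y_T)$ with $\boldsymbol x_t\in\mathbb R^d$ and $Y_t\subseteq\mathcal Y=\{1,\dots,L\}$, and let $\bar Y_t=\mathcal Y\setminus Y_t$. A classifier is a matrix $\boldsymbol W=[\boldsymbol w^{(1)},\dots,\boldsymbol w^{(L+1)}]\in\mathbb R^{d\times(L+1)}$. Its first $L$ columns score the labels, and its last column sets the threshold. The learner starts from $\boldsymbol W_1=\boldsymbol 0$ and predicts

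$$\hat Y_t=\{i\in\mathcal Y:\boldsymbol x_t^\top\boldsymbol w_t^{(i)}>\boldsymbol x_t^\top\boldsymbol w_t^{(L+1)}\}.$$

Let $r_t$ be a label of $Y_t$ with the lowest score under $\boldsymbol W_t$, and $s_t$ a label of $\bar Y_t$ with the highest. Writing $[a]_+=\max\{a,0\}$, collect the hinge losses of the two margins in the vector

$$\boldsymbol h_t(\boldsymbol W)=\Big(\big[1-\boldsymbol x_t^\top(\boldsymbol w^{(r_t)}-\boldsymbol w^{(L+1)})\big]_+,\ \big[1-\boldsymbol x_t^\top(\boldsymbol w^{(L+1)}-\boldsymbol w^{(s_t)})\big]_+\Big).$$

The first coordinate is identically zero if $Y_t=\varnothing$, and the second if $\bar Y_t=\varnothing$. The losses of the learner and of a competitor $\boldsymbol U\in\mathbb R^{d\times(L+1)}$ are

$$\boldsymbol\ell_t=(\ell_{t,1},\ell_{t,2})=\boldsymbol h_t(\boldsymbol W_t),\qquad \boldsymbol\ell_t^*=(\ell^*_{t,1},\ell^*_{t,2})=\boldsymbol h_t(\boldsymbol U).$$

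Charging $\boldsymbol U$ for its own worst labels, instead of $r_t$ and $s_t$, can only increase $\boldsymbol\ell^*_t$. The theorems below therefore hold under that convention too.

The three algorithms are defined by

$$\boldsymbol W_{t+1}=\arg\min_{\boldsymbol W}\ \tfrac12\|\boldsymbol W-\boldsymbol W_t\|_F^2+g_t(\boldsymbol W),\tag{1}$$

where, for a parameter $C>0$,

$$g_t(\boldsymbol W)=\begin{cases}0\text{ if }\boldsymbol h_t(\boldsymbol W)=\boldsymbol 0,\text{ and }+\infty\text{ otherwise}&\text{(PAML)},\\ C\|\boldsymbol h_t(\boldsymbol W)\|_1&\text{(PAML-I)},\\ C\|\boldsymbol h_t(\boldsymbol W)\|_2^2&\text{(PAML-II)}.\end{cases}$$

In [1] the last two problems are written with slack variables. For a fixed $\boldsymbol W$ the cheapest feasible slack vector is $\boldsymbol h_t(\boldsymbol W)$, so the formulations agree.

Each $g_t$ is closed and convex, so (1) has a unique solution provided $g_t$ is finite somewhere. This can fail only for PAML with $\boldsymbol x_t=\boldsymbol 0$, which the hypotheses of Theorems 1 and 2 exclude.

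## II. DERIVATION OF TWO INEQUALITIES

Denote the length of the step, the loss remaining after it, and the progress towards $\boldsymbol U$ by

$$\rho_t=\|\boldsymbol W_{t+1}-\boldsymbol W_t\|_F,\qquad \boldsymbol\xi_t=\boldsymbol h_t(\boldsymbol W_{t+1}),\qquad \Delta_t(\boldsymbol U)=\|\boldsymbol W_t-\boldsymbol U\|_F^2-\|\boldsymbol W_{t+1}-\boldsymbol U\|_F^2.$$

Since $\boldsymbol W_1=\boldsymbol 0$, telescoping gives $\sum_t\Delta_t(\boldsymbol U)\le\|\boldsymbol U\|_F^2$.

The first lemma bounds the total cost of the updates. It is the classical three-point inequality for a proximal step, whose short proof we include.

**Lemma 1.** *For every $\boldsymbol U$ and every $t$,*

$$\rho_t^2+2g_t(\boldsymbol W_{t+1})\le\Delta_t(\boldsymbol U)+2g_t(\boldsymbol U).\tag{2}$$

*Consequently,*

$$\sum_{t=1}^T\big(\rho_t^2+2g_t(\boldsymbol W_{t+1})\big)\le\|\boldsymbol U\|_F^2+2\sum_{t=1}^Tg_t(\boldsymbol U).\tag{3}$$

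*Proof.* We may assume $g_t(\boldsymbol U)<\infty$. The matrix $\boldsymbol W_{t+1}$ minimizes $J(\boldsymbol W)=\|\boldsymbol W-\boldsymbol W_t\|_F^2+2g_t(\boldsymbol W)$. For $0<\theta<1$, expanding the square and using convexity of $g_t$ gives

$$\begin{aligned}J(\boldsymbol W_{t+1})&\le J\big((1-\theta)\boldsymbol W_{t+1}+\theta\boldsymbol U\big)\\&\le(1-\theta)J(\boldsymbol W_{t+1})+\theta J(\boldsymbol U)-\theta(1-\theta)\|\boldsymbol W_{t+1}-\boldsymbol U\|_F^2.\end{aligned}$$

Subtract $(1-\theta)J(\boldsymbol W_{t+1})$, divide by $\theta$ and let $\theta\to0$ to obtain (2). Summing over $t$ gives (3). □

The second lemma says that a short step cannot remove much loss. The two margins share one threshold, whose change cancels when they are added.

**Lemma 2.** *If $\|\boldsymbol x_t\|_2\le R$, then for $p\in\{1,2\}$,*

$$\|\boldsymbol\ell_t\|_p\le\sqrt2R\rho_t+\|\boldsymbol\xi_t\|_p.\tag{4}$$

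*Proof.* The vector $\boldsymbol\delta=(\boldsymbol W_{t+1}-\boldsymbol W_t)^\top\boldsymbol x_t$ lists the changes in the $L$ scores and the threshold. Let $\delta_{\max}$ and $\delta_{\min}$ be its largest and smallest entries, and put

$$\boldsymbol v=(\delta_{\max}-\delta_{L+1},\ \delta_{L+1}-\delta_{\min})\ge\boldsymbol 0.$$

The step raises the first margin by at most $v_1$ and the second by at most $v_2$. Hence $\boldsymbol 0\le\boldsymbol\ell_t\le\boldsymbol\xi_t+\boldsymbol v$ coordinatewise, including any coordinate that is identically zero. Moreover,

$$\|\boldsymbol v\|_p\le v_1+v_2=\delta_{\max}-\delta_{\min}\le\sqrt2\,\|\boldsymbol\delta\|_2\le\sqrt2R\rho_t.$$

The triangle inequality now gives (4). □

## III. DETAILED PROOF OF THE FOUR THEOREMS

The theorems are numbered as in [1].

**Theorem 1.** *Suppose that $\|\boldsymbol x_t\|_2\le R$ for all $t$, and that $\boldsymbol U$ has $\boldsymbol\ell_t^*=\boldsymbol 0$ for all $t$. Then PAML satisfies*

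$$\sum_{t=1}^T(\ell_{t,1}+\ell_{t,2})^2\le2R^2\|\boldsymbol U\|_F^2.$$

*Proof.* Here $\boldsymbol\xi_t=\boldsymbol 0$ and $g_t(\boldsymbol U)=0$. By (4) and then (3),

$$\sum_t\|\boldsymbol\ell_t\|_1^2\le2R^2\sum_t\rho_t^2\le2R^2\|\boldsymbol U\|_F^2.\qquad\square$$

**Theorem 2.** *Suppose that $\|\boldsymbol x_t\|_2=1$ for all $t$. Then, for every $\boldsymbol U$, PAML satisfies*

$$\sum_{t=1}^T(\ell_{t,1}+\ell_{t,2})^2\le\left(\frac4{\sqrt3}\sqrt{\sum_{t=1}^T(\ell^*_{t,1}+\ell^*_{t,2})^2}+\sqrt2\,\|\boldsymbol U\|_F\right)^2.$$

*In particular, the bound holds with the larger constant $8/3$ of [1] in place of $4/\sqrt3$.*

*Proof.* We correct $\boldsymbol U$ so that it has no loss on round $t$. Let the columns $r_t$, $L+1$, $s_t$ of a matrix $\boldsymbol E_t$ be $\boldsymbol x_t$ times the respective entries of

$$\frac{\ell^*_{t,1}}3\,(2,-1,-1)+\frac{\ell^*_{t,2}}3\,(1,1,-2),$$

omitting an entry whose label does not exist. Let all other columns be zero. Adding $\boldsymbol E_t$ raises the two margins by exactly $\ell^*_{t,1}$ and $\ell^*_{t,2}$, so $g_t(\boldsymbol U+\boldsymbol E_t)=0$. The triangle inequality gives $\|\boldsymbol E_t\|_F\le c\|\boldsymbol\ell^*_t\|_1$ with $c=\sqrt{2/3}$. Applying (2) to $\boldsymbol U+\boldsymbol E_t$, we get

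$$\rho_t^2\le\Delta_t(\boldsymbol U+\boldsymbol E_t)=\Delta_t(\boldsymbol U)+2\langle\boldsymbol W_{t+1}-\boldsymbol W_t,\boldsymbol E_t\rangle_F\le\Delta_t(\boldsymbol U)+2c\rho_t\|\boldsymbol\ell_t^*\|_1.$$

Put $S=(\sum_t\rho_t^2)^{1/2}$ and $Q=(\sum_t\|\boldsymbol\ell^*_t\|_1^2)^{1/2}$. Summing and using Cauchy–Schwarz gives $S(S-2cQ)\le\|\boldsymbol U\|_F^2$, so $S\le2cQ+\|\boldsymbol U\|_F$. Since $\boldsymbol\xi_t=\boldsymbol 0$, (4) gives $\sum_t\|\boldsymbol\ell_t\|_1^2\le2S^2$. The claim follows because $2\sqrt2\,c=4/\sqrt3$. □

**Theorem 3.** *Suppose that $\|\boldsymbol x_t\|_2\le R$ for all $t$, and let $M$ count the rounds on which PAML-I predicts $\hat Y_t\ne Y_t$. Then, for every $\boldsymbol U$,*

$$M\le\max\{2R^2,1/C\}\left(\|\boldsymbol U\|_F^2+2C\sum_{t=1}^T(\ell^*_{t,1}+\ell^*_{t,2})\right).$$

*Proof.* On a mistake, some relevant label scores at most the threshold, or some irrelevant label scores above it. By the choice of $r_t$ and $s_t$, one of the two margins is then nonpositive, so $\|\boldsymbol\ell_t\|_1\ge1$. By (4) and $2a\le1+a^2$,

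$$2\le2\sqrt2R\rho_t+2\|\boldsymbol\xi_t\|_1\le1+2R^2\rho_t^2+2\|\boldsymbol\xi_t\|_1.$$

Thus every mistake round satisfies

$$1\le\max\{2R^2,1/C\}\,\big(\rho_t^2+2C\|\boldsymbol\xi_t\|_1\big).$$

The last factor is the $t$-th summand on the left of (3), and all those summands are nonnegative. Sum over the mistake rounds and apply (3). □

**Theorem 4.** *Suppose that $\|\boldsymbol x_t\|_2\le R$ for all $t$. Then, for every $\boldsymbol U$, PAML-II satisfies*

$$\sum_{t=1}^T(\ell_{t,1}^2+\ell_{t,2}^2)\le\Big(4R^2+\frac1C\Big)\left(\frac12\|\boldsymbol U\|_F^2+C\sum_{t=1}^T\big[(\ell^*_{t,1})^2+(\ell^*_{t,2})^2\big]\right).$$

*Proof.* By (4) and Cauchy–Schwarz,

$$\|\boldsymbol\ell_t\|_2^2\le\big(\sqrt2R\rho_t+\|\boldsymbol\xi_t\|_2\big)^2\le\Big(2R^2+\frac1{2C}\Big)\big(\rho_t^2+2C\|\boldsymbol\xi_t\|_2^2\big).$$

Sum over $t$ and apply (3). □

## IV. COMPARISON WITH EARLIER PROOFS

The only earlier proofs of these four theorems that we know of are in the supplementary material of [1]. They substitute the explicit Lagrange multipliers of each update into a potential inequality. Table I lists the resulting case distinctions. The closed forms remain useful for running the algorithms, but the guarantees do not depend on knowing them.

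TABLE I

WORK NEEDED FOR EACH THEOREM BEYOND THE SHARED LEMMAS

| Theorem | Proof in [1] | Proof above |
|---|---|---|
| 1 | Closed-form update; three cases, one with three subcases | Chain (4) and (3) |
| 2 | Closed-form update; three cases; a quadratic inequality | One correction of $\boldsymbol U$; a quadratic inequality |
| 3 | KKT system solved on nine regions; three types of mistake; six cases, one with four subcases and another its mirror image | $2a\le1+a^2$ |
| 4 | KKT system solved on four regions; three cases, one with three subcases | Cauchy–Schwarz |

The general tools used here are not new.

- The potential $\Delta_t$ and the form of the four bounds come from Crammer et al. [2]. So does the quadratic inequality that ends the proof of Theorem 2, which [1] also uses. Loss bounds obtained from projections appear in Herbster [3].
- Update (1) is an implicit, or proximal, update, as studied by Kulis and Bartlett [4]. Campolongo and Orabona [5, Lemma 5.1] give the summed form of Lemma 1 for Bregman divergences. They also bound the decrease in loss by the step length in order to obtain regret bounds.
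- Showing that every mistake forces a fixed amount of progress in an optimization problem is the method of Shalev-Shwartz and Singer [6]. Amit, Shalev-Shwartz and Singer [7] treat several constraints per round. That approach requires a dual problem, weak duality, and a feasible dual step whose gain can be estimated. The proof of Theorem 3 above needs none of these.

What we add for the multilabel problem is the estimate through $\delta_{\max}-\delta_{\min}$ in Lemma 2, together with the correction $\boldsymbol E_t$ in Theorem 2. Bounding the two hinge losses separately would give $2\sqrt2R$ in (4) for $p=1$ and lose a factor of four in Theorem 1. Cancelling the threshold keeps the constant $\sqrt2R$. It also covers all three algorithms, every type of mistake, and the rounds with $Y_t=\varnothing$ or $\bar Y_t=\varnothing$ in one argument.
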